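# The Size of Convex Hull Formulations for Separable Piecewise Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many inequalities are needed to describe exactly, with auxiliary variables allowed, the convex hull of the SOS2 model of a separable piecewise linear optimization problem with $n$ variables, $m$ rows, and $T$ segments per variable. For fixed $n\ge 3$ and $m\ge 1$, and $T\to\infty$, the worst case is $T^{e+o(1)}$, where $e=\lceil (n+\min\{m,\lfloor n/3\rfloor\})/2\rceil$. The one exception is $n\equiv 1 \pmod 3$ with $m\ge (n-1)/3$, where we place the exponent between $e-1$ and $e$. Thus the exponent of the *piecewise linear optimization knapsack polytope* is $\lfloor n/2\rfloor+1$ for every $n\ge3$ other than $4$. It grows to about $2n/3$ as rows are added, whereas it stays at $\lceil n/2\rceil$ if the variables are confined to their breakpoints. The lower bounds hold for equally spaced breakpoints and extend to second-order cone formulations.

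Keywords: piecewise linear optimization, special ordered set, knapsack polytope, extended formulation, second-order cone, semi-continuous variables

## 1 Introduction

A common way to hand a nonconvex function to a solver based on linear programming is to interpolate it between breakpoints. Accuracy is then paid for in breakpoints, and it matters how fast a strong model grows with their number.

Let $N=\{1,\dots,n\}$. We consider the separable piecewise linear optimization problem (SPLO)

$$\text{maximize } \sum_{j\in N} g_j(x_j)\quad\text{s.t.}\quad Ax\le b,\qquad 0\le x_j\le d_j^T\ \ \forall j\in N. \tag{1}$$

Here $A$ has $m$ rows. Each $g_j$ is continuous, and is affine on each of the $T$ *segments* between the breakpoints $0=d_j^0<\dots<d_j^T$.

**Definition 1** *Let $\lambda_j(x_j)=(\lambda_j^0,\dots,\lambda_j^T)$ be the unique nonnegative vector with $\sum_k\lambda_j^k=1$ and $\sum_k d_j^k\lambda_j^k=x_j$ whose support is one index or two adjacent indices. Let $\lambda(x)=(\lambda_j(x_j))_{j\in N}$. The SPLO polytope is*

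$$P=\operatorname{conv}\{\lambda(x): x \text{ is feasible in (1)}\}.$$

*For $m=1$ it is the PLO knapsack polytope.* □

The condition on the support is the SOS2 condition of Beale and Tomlin [3]. The objectives of (1) are exactly the affine functions of $\lambda(x)$. A description of $P$ is therefore a single linear program that solves (1) for all objectives with the given rows and breakpoints.

The usual mixed-integer programming (MIP) models [8, 17, 21] convexify each $g_j$ separately, without regard to the rows. Keha, de Farias, and Nemhauser [16] began the study of the PLO knapsack polytope. Zhao and de Farias [23] found large families of lifted convexity and lifted cover inequalities for it, which are effective in branch-and-cut [9]. They left the inequality description of $P$ as a topic for further research.

In this paper we ask how large such a description must be, if any inequalities and any auxiliary variables may be used. Define

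$$m_0=\min\{m,\lfloor n/3\rfloor\},\qquad e(n,m)=\Big\lceil\frac{n+m_0}{2}\Big\rceil,\qquad e'(n,m)=\min\{e(n,m),\lfloor 2n/3\rfloor\}. \tag{2}$$

For fixed $n\ge3$ and $m\ge1$ we prove the following.

- Every $P$ has a formulation with $O(T^{e}\log^{2m}T)$ inequalities (Theorem 1).
- Some $P$ with equally spaced breakpoints requires $T^{e'-o(1)}$ constraints, even if each constraint may be a second-order cone of any dimension (Theorem 3).

We have $e'=e$ unless $n\equiv1\pmod 3$ and $m\ge(n-1)/3$. In that case $e'=e-1$, and we do not close the gap, although for $n=4$ we raise the lower bound to $8/3$. The table lists some worst-case exponents. Its first row comes from Theorem 5.

| $n$ | 3 | 4 | 5 | 6 | 7 | 12 | 30 |
|---|---|---|---|---|---|---|---|
| variables confined to breakpoints | 2 | 2 | 3 | 3 | 4 | 6 | 15 |
| SPLO, $m=1$ | 2 | 8/3 to 3 | 3 | 4 | 4 | 7 | 16 |
| SPLO, $m\ge\lfloor n/3\rfloor$ | 2 | 8/3 to 3 | 3 | 4 | 4 to 5 | 8 | 20 |

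So the continuous problem can be much harder to convexify than its discrete counterpart. Roughly speaking, our formulation pays a factor $\sqrt T$ for a variable at a breakpoint and a factor $T$ for a variable inside a segment. The lower bound shows that this surcharge is unavoidable. A variable inside a segment contributes a product: its slope, which the objective chooses, times its displacement, which the other variables determine. We use these products to build faces that the discrete model does not have.

Section 2 reviews earlier work and fixes notation. Section 3 gives the formulation. Section 4 constructs the valid inequalities on which the lower bounds of Section 5 rest. Section 6 treats semi-continuous constraints and MIP models, and Section 7 lists open questions.

## 2 Earlier Work, Assumptions, and Notation

**Definition 2** *A formulation of size $M$ of a polytope $Q$ is a representation*

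$$Q=\{\lambda:\ \exists w \text{ with } (\lambda,w)\in\mathcal A \text{ and } \Psi_a(\lambda,w)\in K_a,\ a=1,\dots,M\},$$

*where $\mathcal A$ is an affine space, the $\Psi_a$ are affine maps, and the $K_a$ are closed convex cones. We write $\mathrm{xc}(Q)$ for the least size when every $K_a=\mathbb R_+$. We write $\mathrm{xc}_h(Q)$ for the least size when no $K_a$ has a chain of more than $h$ nonempty faces.* □

The number $\mathrm{xc}(Q)$ is the extension complexity of $Q$, and $\mathrm{xc}_h\le \mathrm{xc}$ for $h\ge2$. The value $h=3$ admits all second-order cones, and $h=k+1$ admits semidefinite blocks of order $k$; see [20]. Neither measure increases on passing to a face or to an affine image.

Lower bounds for 0-1 knapsack polytopes were given by Pokutta and Van Vyve [19] and improved through the work of Göös, Jain, and Watson [13]. Pelleriti and Pokutta [18] recently obtained a bound exponential in the number of items. Extension complexity with a fixed parameter was studied in [12]. These results do not determine an exponent of $T$. Moreover, by Theorem 5, no bound that applies to the discrete model can exceed $T^{\lceil n/2\rceil+o(1)}$. We know of no earlier bound for $P$ that exploits the continuous variables.

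We borrow several ideas.

- Our formulation combines the meet-in-the-middle method of Horowitz and Sahni [15], the dominance decomposition of Bentley [5], and the disjunctive formulation of Balas [2].
- Our lower bound is a covering argument in the sense of Yannakakis [22]; see also [11]. As in [7], a random objective is tested against a fixed formulation. The step that passes to a well-spread subset is modeled on [14].
- The use of chains of faces is due to Saunderson [20], following Fawzi [10] and Averkov [1].
- Carry-free digit expansions are used as in Behrend [4]. Condition (c) of Definition 3 is a case of the higher order MDS property of [6].

Throughout, $n\ge3$ and $m\ge1$ are fixed, $T\ge2$, and constants in $O(\cdot)$ may depend on $n$ and $m$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise. The incidence vector of $U\subseteq N$ is $\mathbf 1_U$.

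## 3 A Formulation of the SPLO Polytope

**Theorem 1** *Every instance of (1) satisfies $\mathrm{xc}(P)=O(T^{e(n,m)}\log^{2m}T)$.* □

An example shows where the exponent comes from.

**Example 1** Let $n=9$, and consider the vertices with $s$ variables inside segments. We may fix those $s$ segments and split the other variables into two halves. For $s=0,1,2,3$ this costs about $T^5,T^5,T^6,T^6$. For $s\ge4$ there are only $O(T^{9-s})$ such vertices, and we list them. Since $s\le m$, the exponent is $5$ for one row and $6$ for two or more rows. □

The split into halves uses the following lemma.

**Lemma 1** *Let $Y,Y'$ be finite sets with $|Y|+|Y'|\le2^\kappa$, where $\kappa$ is a positive integer. Let $\varphi_i:Y\to\mathbb R$ and $\varphi_i':Y'\to\mathbb R$ for $i=1,\dots,k$. The set of pairs $(y,y')$ with $\varphi_i(y)\le\varphi_i'(y')\ \forall i$ is a union of products $Y_a\times Y_a'$ with*

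$$\sum_a(|Y_a|+|Y_a'|)\le(|Y|+|Y'|)\,\kappa^k .$$

**Proof** For each $i$, sort the elements of $Y$ and $Y'$ together by their $i$th values, with elements of $Y$ first among ties. Write the ranks with $\kappa$ bits. Then $\varphi_i(y)\le\varphi_i'(y')$ iff, for some string $\tau_i$ of length less than $\kappa$, the rank of $y$ starts with $\tau_i0$ and the rank of $y'$ starts with $\tau_i1$. Each tuple $(\tau_1,\dots,\tau_k)$ defines a product, and each element occurs for at most $\kappa^k$ tuples. □

**Proof of Theorem 1** Consider a union of sumsets $\bigcup_a(L_a+L_a')$ of finite nonempty sets, and call $\sum_a(|L_a|+|L_a'|)$ its *weight*. Since $\operatorname{conv}(L+L')=\operatorname{conv}L+\operatorname{conv}L'$, its convex hull consists of the points

$$\sum_a\Big(\sum_{v\in L_a}\mu_{av}v+\sum_{v\in L_a'}\mu'_{av}v\Big),\quad\text{where }\ \mu,\mu'\ge0,\quad \sum_v\mu_{av}=\sum_v\mu'_{av}\ \forall a,\quad \sum_{a,v}\mu_{av}=1 .$$

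The size of this formulation is the weight. It therefore suffices to find such a union, of small weight, that lies in $P$ and contains all vertices of $P$.

The map $\lambda$ is affine on each product of segments. So each vertex of $P$ is $\lambda(x)$ for a vertex $x$ of the intersection of such a product with $\{Ax\le b\}$. Let $J$ be the set of $j$ for which $x_j$ is not a breakpoint, and let $s=|J|$. There is a set $S$ of $s$ rows, tight at $x$, with $A_{SJ}$ nonsingular. In particular $s\le m$.

There are $O(1)$ pairs $(J,S)$. Fix one. The rows in $S$, taken as equations, make $x_J$ an affine function of $x_{N-J}$, and we let $x_{N-J}$ range over the breakpoints.

Suppose that $s>m_0$. Then $m_0=\lfloor n/3\rfloor$, so $n\le 3m_0+2$ and $n-s\le n-m_0-1\le(n+m_0)/2$. We list the feasible points one by one, at weight $O(T^{n-s})=O(T^e)$.

Suppose that $s\le m_0$. Fix a segment for each $j\in J$, which can be done in $T^s$ ways. Split $x_{N-J}=(y,y')$ into two parts of at most $\lceil(n-s)/2\rceil$ variables each. The segment bounds and the remaining rows are $m+s\le2m$ inequalities of the form $\varphi_i(y)\le\varphi_i'(y')$. When they hold, $\lambda(x)$ is a function of $y$ plus a function of $y'$, because $\lambda_j$ is affine on the chosen segment for $j\in J$. Each product given by Lemma 1 thus yields a sumset. The total weight is

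$$O\big(T^{s+\lceil(n-s)/2\rceil}\log^{2m}T\big),$$

and $s+\lceil(n-s)/2\rceil=\lceil(n+s)/2\rceil\le e$. □

## 4 Pattern Inequalities

In this section we define polytopes $Q(C)$ and a large family of inequalities valid for them. In Section 5 we find these polytopes among the faces of $P$.

Let $I=\{1,\dots,p\}$ and $J=N-I$. The variables in $I$ will lie at breakpoints, and those in $J$ will move within segments. Let $r$ be a positive integer with

$$n<3(r+1),\qquad p<2(r+1),\qquad n-p\le r. \tag{3}$$

Let $\ell$ be a prime and $F$ the field with $\ell$ elements.

**Definition 3** *A finite nonempty set $C\subset\mathbb Z^n$ is a code if there are a finite vector space $E$ over $F$, subspaces $E_1,\dots,E_n$, and injective maps $\eta_j:\{y_j:y\in C\}\to E_j$ such that:*

*(a) $\sum_j\eta_j(y_j)=0\ \ \forall y\in C$;*

*(b) the sum of any $r$ of the subspaces $E_j$ is direct;*

*(c) $\bigcap_{a=1}^4\sum_{j\in N_a}E_j=\{0\}$ for all pairwise disjoint $N_1,\dots,N_4\subseteq N$.* □

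We write $\eta(y)=(\eta_j(y_j))_{j\in N}$. A *word* is a vector $v\in E_1\times\dots\times E_n$ with $\sum_jv_j=0$. By (b), a nonzero word has at least $r+1$ nonzero components. For $u\in F^n$ we write $u\cdot v=\sum_ju_jv_j$.

Let $D=1+\max\{|y_i-y_i'|:y,y'\in C,\ i\in I\}$ and

$$\theta(y)=\sum_{i\in I}D^{p-i}y_i .$$

Let $\chi(y)$ have the coordinates $[y_j=k]$ for $j\in N$ and $[y_j=k]\,\theta(y)$ for $j\in J$, where $k$ runs over the values of the $j$th coordinate on $C$. We define

$$Q(C)=\operatorname{conv}\{\chi(y):y\in C\}.$$

For any $\bar y\in C$ and any real functions $f_j$ and $\sigma_j$,

$$\Phi(y)=2+\sum_{j\in N}f_j(y_j)+\big(\theta(y)-\theta(\bar y)\big)\sum_{j\in J}\sigma_j(y_j) \tag{4}$$

is an affine function of $\chi(y)$. We want $\Phi$ to be nonnegative on $C$, positive at $\bar y$, and zero at many points in every direction from $\bar y$. We first classify the directions.

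**Definition 4** *For a subspace $W\subseteq F^n$, let $U(W)=\{j:\mathbf 1_{\{j\}}\notin W\}$. The subspace $W$ is a shape if $\mathbf 1_N\in W$ and some nonzero word $v$ with support $U(W)$ satisfies $u\cdot v=0\ \ \forall u\in W$.* □

**Lemma 2** *Let $W$ be a shape. The nonempty sets $U\subseteq U(W)$ with $\mathbf 1_U\in W$ have at least $r+1$ elements each. They are either $U(W)$ alone, or $U(W)$ and the two parts of one partition of $U(W)$.*

**Proof** Let $v$ be as in Definition 4. If $\mathbf 1_U\in W$, the restriction of $v$ to $U$ is a word, so $|U|\ge r+1$. Also $\mathbf 1_{U(W)}\in W$, so the proper subsets in question come in complementary pairs.

Suppose that there are two different pairs. They cut $U(W)$ into four cells, at least three of which are nonempty. The sums of $v$ over the four cells agree up to sign, so they vanish by (c). This gives three nonzero words with disjoint supports, contradicting $n<3(r+1)$. □

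The *blocks* of $W$ are $U(W)$ in the first case and the two parts in the second. A block is *pure* if it is contained in $I$, and *mixed* otherwise. By (3), the following hold for blocks of any shapes:

- The least element of a block lies in $I$.
- Two disjoint blocks are never both pure.
- No three blocks are pairwise disjoint.

**Definition 5** *A pattern $\pi$ is a shape $W_\pi$ with a label $(\alpha_B,\beta_B,\gamma_B)$ on each block $B$, assigned according to one row of the following table.*

| row | blocks | label of $B$ | label of $B'$ |
|---|---|---|---|
| 1 | one pure block $B$ | $(0,0,-2)$ | |
| 2 | one mixed block $B$ | $(1,0,-2)$ | |
| 3 | $B$ mixed, $B'$ pure or mixed | $(1,0,-2)$ | $(0,1,0)$ |
| 4 | $B$ mixed, $B'$ pure | $(0,0,0)$ | $(0,0,-2)$ |
| 5 | $B$ and $B'$ mixed | $(1,1,-1)$ | $(1,1,-1)$ |

*The direction of a block is up if $\beta_B=0$ and down if $\beta_B=1$.* □

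The table has the following property.

**(L)** Every shape has a *leading block*, with a prescribed direction, such that each choice of direction for the other block (if there is one) is realized by a pattern.

Indeed, a single block leads upward. If $B$ is mixed and $B'$ is pure, then $B$ leads upward (rows 3 and 4). If both are mixed, then $B'$ leads downward (rows 3 and 5).

Next we attach patterns to individual values of the coordinates. Fix a positive integer $c$. A *test* is a triple $\tau=(\pi,U,i)$, where $\pi$ is a pattern, $U\subseteq N$ satisfies $\mathbf 1_U\notin W_\pi$, and $i\in\{0,\dots,nc\}$. For each test $\tau=(\pi,U,i)$ we choose a *target*

$$z^{\pi,\tau}\in W_\pi^\perp\quad\text{with}\quad\sum_{j\in U}z^{\pi,\tau}_j\ne0,$$

and we set $z^{\pi',\tau}=0$ for every other pattern $\pi'$. The number $R$ of tests is bounded in terms of $n$, $\ell$, and $c$.

Now fix $\bar y\in C$ and a linear map $\omega_\tau:E\to F$ for each test $\tau$. A value $k\neq\bar y_j$ of the $j$th coordinate is *marked* by a pattern $\pi$ if:

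- $j$ belongs to a block $B$ of $\pi$;
- $\omega_\tau(\eta_j(k)-\eta_j(\bar y_j))=z_j^{\pi,\tau}$ for all but at most $c$ tests $\tau$;
- in case $j=\min B$, we have $k>\bar y_j$ iff $\beta_B=0$.

A value marked by $\pi$ is marked by no other pattern, because the two targets differ in coordinate $j$ on the $nc+1>2c$ tests $(\pi,\{j\},i)$.

For a marked value $k$, with $j$ in the block $B$, we set

$$f_j(k)=\gamma_B\,[j=\min B]-2(\alpha_B+\beta_B)D^{p-j}(k-\bar y_j)\,[j\in I],\qquad \sigma_j(k)=2\alpha_B\,[j=\max B]. \tag{5}$$

Note that $\alpha_B=1$ only for mixed blocks, for which $\max B\in J$. We set $f_j(\bar y_j)=\sigma_j(\bar y_j)=0$. For all other values, $\sigma_j(k)=0$ and $f_j(k)$ is a constant so large that $\Phi(y)\ge0$ for every $y\in C$ that uses such a value. We call $\Phi\ge0$ a *pattern inequality* centered at $\bar y$.

**Theorem 2** *Every pattern inequality is valid for $Q(C)$, and $\Phi(\bar y)=2$. Let $y\in C$, and suppose that for some pattern $\pi$ the value $y_j$ is marked by $\pi$ for all $j\in U(W_\pi)$, while $y_j=\bar y_j$ for all other $j$. Then $\Phi(y)=0$.* □

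The next example shows what the slopes $\sigma_j$ are for.

**Example 2** Let $n=4$ and $p=3$. Let $C$ consist of $\bar y=0$, $y'=(1,-1,0,0)$, $y''=(0,0,2,2)$, and $y'+y''$. Without slopes,

$$\Phi(\bar y)+\Phi(y'+y'')=\Phi(y')+\Phi(y'').$$

So a valid inequality that is tight at $y'$ and $y''$ is also tight at $\bar y$. This is what makes meet-in-the-middle work in the discrete model.

With slopes the conclusion fails. Here $\theta=9y_1+3y_2+y_3$. Label the block $\{1,2\}$ by row 1 and the block $\{3,4\}$ by row 2. Then (4) and (5) give

$$\Phi(y)=2-2[y_1=1]-6[y_3=2]+2[y_4=2]\,\theta(y).$$

Its values at $\bar y,\ y',\ y'',\ y'+y''$ are $2,0,0,10$. □

**Proof of Theorem 2** Clearly $\Phi(\bar y)=2$. It remains to consider points $y\in C$, $y\ne\bar y$, in which every $y_j\ne\bar y_j$ is marked. Let $v=\eta(y)-\eta(\bar y)$, which is a word.

Let $U_\pi$ be the set of $j$ for which $y_j$ is marked by $\pi$. Suppose that $\mathbf 1_{U_\pi}\notin W_\pi$. Each marked coordinate misses its own target on at most $c$ tests. So on one of the $nc+1$ tests $\tau=(\pi,U_\pi,i)$ none of them misses. Then

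$$0=\sum_{j\in N}\omega_\tau(v_j)=\sum_{j\in U_\pi}z_j^{\pi,\tau}\ne0,$$

a contradiction. By Lemma 2, each $U_\pi$ is therefore a union of blocks of $\pi$. Thus the coordinates in which $y$ differs from $\bar y$ form one or two labeled blocks, possibly of different patterns.

For such a block $B$, let

$$\Delta_B=\sum_{i\in B\cap I}D^{p-i}(y_i-\bar y_i).$$

Since $1\le|y_i-\bar y_i|\le D-1$, the term $i=\min B$ outweighs all the others together. So $\Delta_B$ is a nonzero integer, positive iff $\beta_B=0$.

Let $\alpha_B^*$ be the label $\alpha$ of the other block, or $0$ if there is no other block. Since $\theta(y)-\theta(\bar y)=\sum_B\Delta_B$, equations (4) and (5) give

$$\Phi(y)=2+\sum_B\big(\gamma_B+2(\alpha_B^*-\beta_B)\Delta_B\big)=2+\sum_B\big(\gamma_B+2|\Delta_B|\,[\alpha_B^*\ne\beta_B]\big). \tag{6}$$

With one block, $\Phi(y)\ge2+\gamma_B\ge0$. With two blocks, if $\alpha^*_B\neq\beta_B$ for one of them, then $\Phi(y)\ge2-4+2=0$. Otherwise, the pairs $(\alpha,\beta)$ of the two blocks are one of the following:

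- $(1,0)$ and $(0,1)$, and then the $\gamma$'s add up to $-2$;
- $(1,1)$ and $(1,1)$, and then the $\gamma$'s add up to $-2$;
- $(0,0)$ and $(0,0)$, and then the $\gamma$'s add up to at least $-2$, because at most one block is pure.

So $\Phi(y)\ge0$. Finally, in each row of the table we have $\alpha_B^*=\beta_B$ for all blocks and $\sum_B\gamma_B=-2$. By (6), this proves the last claim. □

## 5 Lower Bounds

Our main result is the following.

**Theorem 3** *Fix $n\ge3$, $m\ge1$, $h\ge2$, and $\delta>0$. For every sufficiently large $T$ there is an instance of (1) with equally spaced breakpoints such that*

$$\mathrm{xc}(P)\ge\mathrm{xc}_h(P)\ge T^{\,e'(n,m)-\delta}.$$

*For $n=4$, the same holds with $8/3$ in place of $e'(n,m)$.* □

Together with Theorem 1, it gives:

**Corollary 1** *Fix $n\ge3$ and $m\ge1$, with $n\not\equiv1\pmod3$ or $m<(n-1)/3$. The largest extension complexity of an SPLO polytope is $T^{e(n,m)+o(1)}$. In particular, for $n\ne4$, the largest extension complexity of a PLO knapsack polytope is $T^{\lfloor n/2\rfloor+1+o(1)}$.* □

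We derive Theorem 3 from the next theorem. It says that nothing is much better for $Q(C)$ than listing its points.

**Theorem 4** *Fix $n,p,r$ satisfying (3), a prime $\ell$, $h\ge2$, and $\delta>0$. Every code $C$ with sufficiently many points satisfies $\mathrm{xc}_h(Q(C))\ge|C|^{1-\delta}$.* □

From now on the maps $\omega_\tau$ are chosen independently and uniformly at random. We say that $y$ *follows* $\pi$ if $y$ differs from $\bar y$ exactly on $U(W_\pi)$ and, for each block $B$ of $\pi$, we have $y_{\min B}>\bar y_{\min B}$ iff $\beta_B=0$. Let

$$\varepsilon=\tfrac14(2\ell^n)^{-R}.$$

**Lemma 3** *Let $\bar y\in X\subseteq C$, let $\pi$ be a pattern, and let $\rho>0$. Suppose that:*

*(i) for $u\in W_\pi$, the function $u\cdot\eta(y)$ is constant on $X$;*

*(ii) for $u\notin W_\pi$, it takes no value on more than $|X|/\rho$ points of $X$;*

*(iii) at least $|X|/4$ points of $X$ follow $\pi$.*

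*Then the random pattern inequality centered at $\bar y$ is tight at $\varepsilon|X|$ or more points of $X$, except with probability at most*

$$2^R\Big(\frac{4\ell^{3n}}{\varepsilon\rho}\Big)^{c+1}. \tag{7}$$

**Proof** Write $v(y)=\eta(y)-\eta(\bar y)$. Start with the set $Y$ of points of $X$ that follow $\pi$, and reveal the maps $\omega_\tau$ one at a time. At test $\tau$, let

$$Y'=\{y\in Y:\ \omega_\tau(v_j(y))=z_j^{\pi,\tau}\ \forall j\in N\}.$$

If $|Y'|\ge|Y|/(2\ell^n)$, replace $Y$ by $Y'$. Otherwise keep $Y$, and say that the test *fails*. At all times $|Y|\ge\varepsilon|X|$.

We bound the probability that $\tau$ fails, given the earlier maps. Let $\zeta$ be a primitive complex $\ell$th root of unity. Then

$$\frac{|Y'|}{|Y|}=\ell^{-n}\sum_{u\in F^n}\zeta^{-u\cdot z^{\pi,\tau}}\,b_u,\qquad\text{where}\quad b_u=\frac1{|Y|}\sum_{y\in Y}\zeta^{\omega_\tau(u\cdot v(y))}.$$

Each term with $u\in W_\pi$ equals $1$, by (i) and because $z^{\pi,\tau}\in W_\pi^\perp$. So failure requires $|b_u|>1/(2\ell^n)$ for some $u\notin W_\pi$.

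For such a $u$, the expectation of $|b_u|^2$ is the fraction of pairs $(y,y')\in Y^2$ with $u\cdot v(y)=u\cdot v(y')$. By (ii), this is at most $1/(\varepsilon\rho)$. Markov's inequality and a union bound over $u$ show that $\tau$ fails with conditional probability at most $4\ell^{3n}/(\varepsilon\rho)$.

Hence more than $c$ tests fail with probability at most (7). If at most $c$ fail, then every point of the final set $Y$ has all its coordinates in $U(W_\pi)$ marked by $\pi$. By Theorem 2, $\Phi$ vanishes on $Y$. □

**Proof of Theorem 4** Take

$$c=\lceil2(n+h)/\delta\rceil,\qquad\rho=|C|^{\delta/(2(n+h))},$$

so that $\rho^c\ge|C|$. The numbers $R$ and $1/\varepsilon$ are bounded independently of $C$. So for large $|C|$ we have $\rho\ge2n$ and $\rho>1/\varepsilon$, and (7) is less than $1/|C|$.

Consider a formulation of $Q(C)$ with cones $K_1,\dots,K_M$, none of which has a chain of more than $h$ nonempty faces. We have $M\ge1$, and we may assume that $M\le|C|$. For each $y\in C$ fix a feasible point $(\chi(y),w(y))$, the *lift* of $y$, and let $\psi_a(y)=\Psi_a(\chi(y),w(y))$. For $X\subseteq C$, let $G_a(X)$ be the smallest face of $K_a$ that contains $\psi_a(X)$, with $G_a(\emptyset)=\emptyset$.

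Let $Z\subseteq C$ be the zero set of a pattern inequality centered at $\bar y$. Say that $a$ *separates* $\bar y$ if $\psi_a(\bar y)\notin G_a(Z)$. We claim that some $a$ does.

This is clear if $Z=\emptyset$. Otherwise, $\Psi_a$ maps the average of the lifts of $Z$ into the relative interior of $G_a(Z)$. If no $a$ separates $\bar y$, we can move from this average slightly away from the lift of $\bar y$ and remain feasible. There $\Phi<0$, which contradicts Theorem 2.

Let $X_a$ be the set of points $\bar y\in C$ that $a$ separates with probability at least $1/|C|$. By the claim and $M\le|C|$, the sets $X_1,\dots,X_M$ cover $C$. So it suffices to prove that $|X_a|<|C|^\delta$ for every $a$.

Suppose that $|X_a|\ge|C|^\delta$. For nonempty $X\subseteq X_a$, let

$$W(X)=\{u\in F^n:\ u\cdot\eta(y)\text{ is constant on }X\},$$

and let $g(X)\le h$ be the length of a longest chain of nonempty faces of $G_a(X)$. Choose $X$ to maximize

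$$|X|\,\rho^{\dim W(X)-g(X)},$$

and put $W=W(X)$. Comparison with $X_a$ gives $|X|\ge|X_a|\rho^{-n-h}>1$.

On passing to a nonempty subset $X'\subseteq X$, the space $W(\cdot)$ can only grow and the face $G_a(\cdot)$ can only shrink. If either changes, the exponent of $\rho$ rises by at least one. By maximality,

$$|X'|>|X|/\rho\quad\Longrightarrow\quad W(X')=W\ \text{ and }\ G_a(X')=G_a(X). \tag{8}$$

In particular, for $u\notin W$, the function $u\cdot\eta(y)$ takes no value on more than $|X|/\rho$ points of $X$.

Since the maps $\eta_j$ are injective, $U(W)$ is the nonempty set of coordinates that are not constant on $X$. For any $\bar y\in X$, apply the last observation to the vectors $u=\mathbf 1_{\{j\}}$ with $j\in U(W)$. It shows that at least $(1-n/\rho)|X|\ge|X|/2$ points $y\in X$ differ from $\bar y$ exactly on $U(W)$. We have $\mathbf 1_N\in W$ by (a). So any of the words $\eta(y)-\eta(\bar y)$ shows that $W$ is a shape.

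Let $i$ be the least element of the leading block of $W$. Choose $\bar y\in X$ with $\bar y_i$ smallest if that block leads upward, and largest if it leads downward. Then all the points just counted move the leading block in its prescribed direction. If there is a second block, at least half of them move its least coordinate in a common direction. By (L), at least $|X|/4$ points of $X$ follow one pattern $\pi$ with $W_\pi=W$.

Lemma 3 now applies. With probability greater than $1-1/|C|$, we have $|Z\cap X|\ge\varepsilon|X|>|X|/\rho$. In that event, (8) gives

$$\psi_a(\bar y)\in G_a(X)=G_a(Z\cap X)\subseteq G_a(Z).$$

So $a$ separates $\bar y$ with probability less than $1/|C|$. This contradicts $\bar y\in X_a$. □

It remains to find large codes among the faces of $P$. We use the device, taken from Section 5 of [23], of inserting breakpoints whose weights are fixed at $0$.

**Lemma 4** *Let $1\le\nu\le p\le n$, let $L$ be a positive integer, and let $V\subseteq\mathbb Z\cap(-L,L)$. For integers $H_{li}$, let*

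$$C=\Big\{y\in V^n:\ y_l=\sum_{i\le\nu}H_{li}y_i\ \ \forall l>\nu\Big\}\ne\emptyset. \tag{9}$$

*For every $T\ge6L$ there is an instance of (1), with $\max\{1,n-p\}$ rows and equally spaced breakpoints, such that a face of $P$ is affinely isomorphic to $Q(C)$.*

**Proof** Up to a translation, we may let each $x_j$ range over $[-L,-L+T/3]$, with breakpoints at the multiples of $1/3$. Put $\xi_l(x)=x_l-\sum_{i\le\nu}H_{li}x_i$. Let $\Gamma$ be an integer larger than all $|\xi_l(y)|$ with $y\in V^n$ and $l>\nu$. Let

$$\vartheta(x)=\tfrac16+\varepsilon_0\,\theta(x),$$

where $\varepsilon_0>0$ is so small that $0\le\vartheta(x)\le1/3$ whenever $x_i\in V\ \forall i\in I$.

The rows are $\xi_j(x)-\vartheta(x)\le0$ for $j\in J$, except that we add

$$\sum_{l=\nu+1}^p\Gamma^{\,l-\nu}\xi_l(x)$$

to the left side of one of them. If $J=\emptyset$, the only row says that this sum is at most $0$.

Consider the face of $P$ on which all rows are tight and all weights $\lambda$ vanish, except those of the breakpoints $k\in V$ for $j\in I$, and those of the breakpoints $k$ and $k+1/3$, $k\in V$, for $j\in J$. This face is the convex hull of the points $\lambda(x)$ that it contains. For such a point, the SOS2 condition gives $x_i=y_i$ for $i\in I$ and $x_j\in[y_j,y_j+1/3]$ for $j\in J$, where $y\in V^n$.

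For $j\in J$, the tight row makes $x_j-\vartheta(x)$ an integer. That integer is within $1/3$ of $y_j$, so $x_j=y_j+\vartheta(y)$. By the choice of $\Gamma$, the tight rows now say that $\xi_l(y)=0\ \forall l>\nu$. Hence $y\in C$. Conversely, each $y\in C$ gives a point of the face in this way.

For $i\in I$, the weight of the breakpoint $k$ is $[y_i=k]$. For $j\in J$, the weights of $k$ and $k+1/3$ are $(1-3\vartheta(y))[y_j=k]$ and $3\vartheta(y)[y_j=k]$. So $\lambda(x)$ and $\chi(y)$ are linear functions of each other. □

**Proof of Theorem 3** Let $\nu=e'(n,m)$, $r=n-\nu$, and $p=n-m_0$. By (2), we have $r\ge n/3\ge m_0$ and $r\ge n-e=\lfloor p/2\rfloor$. So (3) holds and $\nu\le p$.

We first choose an $r\times n$ matrix $H$ with two properties: any $r$ columns are independent, and the spans of any four disjoint sets of columns meet only in $0$. Given the first property, it suffices to check the second for disjoint column sets $N_1,\dots,N_4$ of size at most $r$. For these it says that

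$$\begin{pmatrix}H_{N_1}&-H_{N_2}&0&0\\ H_{N_1}&0&-H_{N_3}&0\\ H_{N_1}&0&0&-H_{N_4}\end{pmatrix}$$

has independent columns.

Each such condition can be met on its own. Indeed, $\sum_a(r-|N_a|)\ge4r-n\ge r$. So we can fill each $H_{N_a}$ with distinct unit vectors in such a way that every unit vector is missing from one of the four. The two properties are therefore implied by the nonvanishing of finitely many nonzero polynomials in the entries of $H$. Hence some rational matrix has both.

Invertible row operations and column scalings preserve the two properties. So we may take $H$ integral, with its last $r$ columns equal to minus the identity. We index its rows by $l=\nu+1,\dots,n$. Both properties persist modulo every large prime.

Let $\kappa\ge2$ be an integer that bounds the sum of the absolute values in each row of $H$. Fix a small $\delta_1>0$. Choose an integer $q$ so large that $\Lambda=\kappa q+1$ satisfies $q/\kappa\ge\Lambda^{1-\delta_1}$. Choose a prime $\ell>2q$ modulo which the two properties hold. None of these choices depends on $T$.

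Let $t$ be the largest integer with $6\Lambda^t\le T$. Let $L=\Lambda^t$ and

$$V=\Big\{\sum_{s=0}^{t-1}k_s\Lambda^s:\ k_s\in\mathbb Z,\ |k_s|\le q\Big\}\subset(-L,L).$$

Let $C$ be given by (9), that is, $C=\{y\in V^n:Hy=0\}$.

An integer combination of powers of $\Lambda$, with coefficients smaller than $\Lambda$ in absolute value, vanishes only if all its coefficients do. So the digits $k_s$ of a member of $V$ are unique, and $Hy=0$ holds digit by digit.

Let $E=F^{r\times t}$, and let $E_j$ consist of the matrices whose columns are multiples of the column $H_j$. Let $\eta_j(y_j)$ be $H_j$ times the row vector of digits of $y_j$, modulo $\ell$. This map is injective because $\ell>2q$. Condition (a) holds because $Hy=0$ digit by digit. Conditions (b) and (c) follow, column by column, from the two properties of $H$. So $C$ is a code.

Any choice of digits of absolute value at most $q/\kappa$ for $y_1,\dots,y_\nu$ extends to a point of $C$. Hence

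$$|C|\ge(q/\kappa)^{\nu t}\ge\big(T/(6\Lambda)\big)^{(1-\delta_1)\nu}.$$

Take the instance of Lemma 4, repeating a row if necessary to obtain $m$ rows. For large $T$, Theorem 4 gives $\mathrm{xc}_h(P)\ge|C|^{1-\delta_1}$. This is at least $T^{\nu-\delta}$ if $\delta_1$ is small enough and $T$ is large.

Finally, let $n=4$. Take $p=\nu=3$ and $r=1$, which satisfy (3). Let $\Lambda=10q+1$, with $q$ so large that $q/20\ge\Lambda^{1-\delta_1}$, and let $\ell>2q$ be prime. Let $t$ be largest with $6\Lambda^{3t}\le T$, and let $L=\Lambda^{3t}$. Define $V$ as before, but with $3t$ digits, and let

$$C=\Big\{y\in V^4:\ y_4=\sum_{i=1}^3(\Lambda^t+i)\,y_i\Big\}.$$

Let $Y_j$ be the polynomial in an indeterminate $\mathsf x$ whose coefficients are the digits of $y_j$. Since $10q<\Lambda$, the equation is equivalent to $Y_4=\sum_i(\mathsf x^t+i)Y_i$.

Let $E$ and $E_4$ be the spaces of polynomials over $F$ of degree less than $4t$ and $3t$, respectively. For $i\le3$, let $E_i=(\mathsf x^t+i)E_4$ and $\eta_i(y_i)=(\mathsf x^t+i)Y_i$. Let $\eta_4(y_4)=-Y_4$. The maps $\eta_j$ are injective, and (a) and (b) are immediate. Condition (c) is trivial unless the four sets are singletons. It then holds because a polynomial of degree less than $3t$ that is divisible by three pairwise coprime polynomials of degree $t$ is zero.

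Choose freely, with absolute value at most $q/20$, all coefficients of $Y_1$ and $Y_2$ and the lowest $2t$ coefficients of $Y_3$. Let the top $t$ coefficients of $Y_3$ cancel those of $Y_1+Y_2$. Then $\sum_i(\mathsf x^t+i)Y_i$ has degree less than $3t$ and coefficients of absolute value at most $q$. Therefore

$$|C|\ge(q/20)^{8t}\ge\big(T/(6\Lambda^3)\big)^{8(1-\delta_1)/3},$$

and we conclude as before. □

## 6 Semi-Continuous Constraints and Binary Variables

A semi-continuous constraint, as in [23], forbids the interior of one segment of a variable. More generally, let any set of open segments be forbidden, and let $P_{SC}$ be the resulting polytope. Call a variable *discrete* if all its segments are forbidden. The worst-case exponent is governed by the number of variables that are not discrete. We use (2) also for $m=0$.

**Theorem 5** *Fix $n\ge3$, $m\ge1$, $h\ge2$, $\delta>0$, and $\bar s\in\{0,\dots,n\}$, and let $m'=\min\{m,\bar s\}$. Every instance with at most $\bar s$ non-discrete variables satisfies*

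$$\mathrm{xc}(P_{SC})=O(T^{e(n,m')}\log^{2m}T).$$

*For all large $T$, some such instance satisfies $\mathrm{xc}_h(P_{SC})\ge T^{e'(n,m')-\delta}$. In particular, the worst case is $T^{\lceil n/2\rceil+o(1)}$ when all variables are discrete.*

**Proof** In the proof of Theorem 1, use products of breakpoints and permitted segments. Then $s\le m'$, and the count goes through with $m_0=\min\{m',\lfloor n/3\rfloor\}$.

Use the same $m_0$ in the proof of Theorem 3; that proof and Lemma 4 allow $m_0=0$. Forbidding all segments of the variables in $I$ does not change the face constructed in Lemma 4.

Finally, $e(n,0)=e'(n,0)=\lceil n/2\rceil$ for $n\ge3$. □

The face in Lemma 4 avoids the interior of some segment of every variable. So Theorem 3 also holds in the setting of [23], where each variable has exactly one forbidden segment.

Theorem 3 also limits what binary variables and cuts can achieve together.

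**Corollary 2** *Consider an instance from Theorem 3. Suppose that a linear MIP model has $k$ binary variables, any number of continuous variables, and $M$ inequalities, cuts included. Suppose that the projection of its feasible set has convex hull $P$. Then*

$$2^k(M+1)\ge T^{\,e'(n,m)-\delta}.$$

**Proof** Fixing the binary variables expresses $P$ as the convex hull of at most $2^k$ polytopes, each of extension complexity at most $M$. By the disjunctive formulation [2], the convex hull of polytopes $P_i$ has extension complexity at most $\sum_i(\mathrm{xc}(P_i)+1)$. □

Thus, in the worst case, a model with $T^{1+o(1)}$ inequalities needs $(e'-1-o(1))\log_2T$ binary variables, whatever cuts it contains. For comparison, the logarithmic model of [21] uses $n\lceil\log_2T\rceil$.

## 7 Further Research

The first open question is the exceptional case $n\equiv1\pmod3$, $m\ge(n-1)/3$. Its smallest instance is the PLO knapsack polytope with four variables, whose exponent lies between $8/3$ and $3$. Our construction stops short there because, for $r=(n-1)/3$, a word can split into two words in two different ways, and Lemma 2 fails.

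Our bounds concern exact formulations. It would be useful to know how the exponent falls when a small error is tolerated, and whether it falls when semidefinite blocks of unbounded order are allowed.

Finally, Corollary 2 treats models that are fixed before the objective is known. A sharp bound for branch-and-cut trees that adapt to the objective will require a different argument.
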